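# Minimizing a smooth strongly convex function from the signs of its partial derivatives is a PromiseUEOPL-complete problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multidimensional dichotomy method minimizes a smooth strongly convex function on a hypercube using only the signs of its partial derivatives, in a number of steps exponential in the dimension. The computational complexity of the problem solved by this method is determined. When the signs are supplied by a program and the Hessian is Lipschitz continuous, the problem is complete for the promise version of the class UEOPL (unique end of potential line). In particular, simple stochastic games and P-matrix linear complementarity problems reduce to it, and under cryptographic assumptions it has no polynomial algorithm, even one that reads the text of the program. The same hardness is established for gradients with an arbitrarily small relative error and for equations with an exactly computable uniform P-function.

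Bibliography: 19 titles.

**Keywords:** multidimensional dichotomy, hypercube, inexact gradient, ellipsoid method, unique end of potential line, P-function.

## § 1. Introduction

This paper considers the problem

$$\min_{x\in Q}f(x),\qquad Q=[-1,1]^n,\tag{1.1}$$

where $f$ is smooth and strongly convex and only partial information about $\nabla f$ is available. This happens, for example, when $f$ is the value of an inner maximization problem.

Alkousa, Gasnikov, Gladin, Kuruzov, Pasechnyuk and Stonyakin [1] developed two approaches to this situation. The first uses cutting plane methods. It is polynomial in $n$ and $\log(1/\varepsilon)$, but needs the gradient with a small additive error. The second, the multidimensional dichotomy, extends Nesterov's method on a square [2]. Once the accuracies of its auxiliary problems are prescribed, it branches only on the signs of partial derivatives. It takes $O(2^{n^2}\log^n(C/\varepsilon))$ steps, where $C$ depends on the parameters of the problem ([1], Theorem 6).

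Can one method combine the speed of the first approach with the weak information of the second? We answer this question for the most general kind of method, one which may inspect the subroutine that computes the signs as well as call it.

Related work mostly counts oracle calls. Classes of functions for which a box can be halved directly from a sign vector are studied in [3]. Polynomially many binary queries suffice if the method can ask for any bit of the value and of the gradient [4]. Upper and lower bounds for gradient methods with relative error are given in [5] and [6]. Bisection for maps with coordinatewise monotonicity is treated in [7].

On the computational side, Fearnley, Gordon, Mehta and Savani [8] introduced the class UEOPL and its promise version PromiseUEOPL. These classes contain parity, mean-payoff and simple stochastic games, the P-matrix linear complementarity problem, and the search for the sink of a unique sink orientation. The complete problems in [8] are combinatorial. Gradient descent on nonconvex functions is complete for the class $\mathrm{PPAD}\cap\mathrm{PLS}$, which contains UEOPL [9]. To our knowledge, no convex minimization problem was known to be complete for PromiseUEOPL.

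We show that the problem solved by the dichotomy is complete for this class. Table 1 summarizes the results.

**Table 1.** Complexity of computing a solution to accuracy $\varepsilon$

| Available subroutine | Complexity |
|---|---|
| gradient with small additive error | polynomial in $n$ and $\log(1/\varepsilon)$ [1] |
| signs of the partial derivatives | PromiseUEOPL-complete (Theorem 1) |
| gradient with relative error $\alpha>0$ | PromiseUEOPL-hard (Theorem 2) |
| exact values of a uniform P-function | PromiseUEOPL-hard (Theorem 3) |

The results and constructions are presented in § 2. Subsection 2.1 states the theorems, §§ 2.2 and 2.3 construct the hard function, and § 2.4 describes the converse reduction. All proofs are collected in § 3.

## § 2. Basic results

### 2.1. The statements of the problems and the main theorems

For $\varepsilon\in(0,1/2]$ let $\mathcal F_n(\varepsilon)$ consist of the functions $f\in C^2(Q)$ whose minimizer $x_*$ lies in $\frac12Q$ and which satisfy

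$$\varepsilon I\preceq\nabla^2f(x)\preceq I,\qquad \|\nabla^2f(x)-\nabla^2f(x')\|_2\le\|x-x'\|_2 .$$

An *$\varepsilon$-solution* is a point $x$ with $\|x-x_*\|_2\le\varepsilon$.

The dimension is written in unary and rational numbers in binary. A *program* is a Turing machine whose running time is bounded by a fixed, sufficiently large polynomial in the lengths of the instance and of its argument.

**Definition 1.** An instance of SIGN consists of $n$, $\varepsilon$ and a program. It is promised that, for some $f\in\mathcal F_n(\varepsilon)$, the program maps every rational $x\in Q$ to $\operatorname{sign}\nabla f(x)\in\{-1,0,1\}^n$. The task is to find an $\varepsilon$-solution.

**Definition 2.** An instance of LINE consists of a number $T=2^q$ with $q\ge1$, a string $u_0\in\{0,1\}^m$, and Boolean circuits $\mathrm{Succ}$ and $\mathrm{Ver}$. Put $u_{i+1}=\mathrm{Succ}(u_i,i)$. It is promised that, for $0\le i\le T$, $\mathrm{Ver}(u,i)=1$ if and only if $u=u_i$. The task is to find $u_T$.

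LINE is the sink-of-verifiable-line problem [10], [11]. It is complete for PromiseUEOPL (see § 3.10).

**Theorem 1.** *The problems SIGN and LINE reduce to each other by deterministic polynomial-time many-one reductions. Thus SIGN is PromiseUEOPL-complete.*

Together with the known results in § 3.10, this gives the following.

**Corollary 1.** *Parity games, mean-payoff games, simple stochastic games, the P-matrix linear complementarity problem and the unique sink problem reduce to SIGN in polynomial time. If subexponentially secure indistinguishability obfuscation and injective one-way functions exist, then SIGN has no polynomial-time algorithm, deterministic or randomized.*

The next theorem shows that the additive error in the cutting plane methods of [1] cannot be replaced by a relative one, even an exponentially small one.

**Theorem 2.** *Let $\alpha\in(0,1)$. From an instance of LINE one can construct $n$, $\varepsilon$ and a program $\nu$, in time polynomial in the size of the instance and $\log(1/\alpha)$, with the following properties. For some $f\in\mathcal F_n(\varepsilon)$,*

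$$\|\nu(x)-\nabla f(x)\|_2\le\alpha\|\nabla f(x)\|_2\quad\text{for all rational }x\in Q,$$

*and $u_T$ is computable in polynomial time from any $\varepsilon$-solution.*

For P-functions [12], which generalize strictly monotone maps, hardness holds with exact information.

**Theorem 3.** *LINE reduces in polynomial time to finding, within distance $\varepsilon$, the zero of a map $G\colon\mathbb R^n\to\mathbb R^n$ computed exactly by a program. Here $G$ is piecewise linear and $1$-Lipschitz, vanishes at a point of $\frac12Q$, and satisfies*

$$\max_i\,(x_i-x_i')\bigl(G_i(x)-G_i(x')\bigr)\ge\varepsilon\|x-x'\|_2^2\quad\text{for all }x,x'.\tag{2.1}$$

**Remark 1.** Theorems 1 and 2 do not conflict with the polynomiality of the ellipsoid method. The programs give no access to the values of $f$, or to its gradient with a small additive error. The condition numbers of the hard functions are exponentially large.

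Given an instance of LINE, call a positive number *moderate* if both it and its reciprocal are at most $2^{\mathrm{poly}}$, where poly is a fixed polynomial in the size of the instance. All bounds of this kind below are effective, so the parameters can be chosen as rational numbers in polynomial time.

### 2.2. From a line to a triangular system

The first step encodes the line in a system $v_k=\theta_k(v_{k+1},\dots,v_n)$. The $k$th right-hand side depends only on later variables, but we can evaluate it only where the earlier equations nearly hold.

Put $n=mq$ and $M=2^{q+4}$. Let $\mathcal A_k$ consist of the functions $\mu v_l+\mu'$ and the constants $\mu'$, where $l>k$ and $\mu,\mu'$ are integers in $[-M,M]$.

**Lemma 1.** *There are continuous functions $\theta_k\colon\mathbb R^n\to[0,1]$ with the following properties, where $s_k(v)=v_k-\theta_k(v)$.*

1. *The function $\theta_k$ depends only on $v_{k+1},\dots,v_n$ and coincides at each point with a member of $\mathcal A_k$. It does not depend on $v_l$ in the half-spaces $v_l\ge2$ and $v_l\le-2$.*
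2. *If $v$ is rational and $|s_j(v)|\le1/8$ for all $j<k$, then $\theta_k(v)$ is computable in polynomial time.*
3. *If $v$ is rational and $|s_j(v)|\le1/8$ for all $j$, then $u_T$ is computable from $v$ in polynomial time.*

By part 1, each $\theta_k$ is $M$-Lipschitz in the norm $\|\cdot\|_\infty$. The recursion in the proof follows Bennett's pebbling [13] and its discrete use in [8]. The additional point is to switch between the two halves of the line continuously.

We also need a smoothing operator that can be evaluated exactly in high dimension. Its form is suggested by box splines [14]. Let $D$ be the $n\times3$ matrix with rows $(1,i,i^2)$. For rational $h\in(0,1]$ and a bounded function $\varphi$, put $h'=4n^2h$ and

$$\mathcal S_h\varphi(x)=\int_{[0,1]^3}\varphi\bigl(h\lfloor x/h+D\tau\rfloor\bigr)\,d\tau .$$

**Lemma 2.** *The operator $\mathcal S_h$ has the following properties.*

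1. *The value $\mathcal S_h\varphi(x)$ is a convex combination of the values of $\varphi$ at polynomially many points of $x+h'Q$. For rational $x$, these points and their weights are computable exactly in polynomial time.*
2. *If $\varphi$ does not depend on the $j$th variable on $x+h'Q$, then $\mathcal S_h\varphi$ does not depend on it near $x$.*
3. *The function $\mathcal S_h\varphi$ is of class $C^2$. Its first two derivatives and the Lipschitz constant of its Hessian are at most $2^{\mathrm{poly}(n)}h^{-3}\sup|\varphi|$.*

### 2.3. From a triangular system to a convex function

Put $C_k=\sum_{A,A'\in\mathcal A_k}|A-A'|$. Let the moderate integer $M_1$ bound, for every $k$, the sum of the $\|\cdot\|_\infty$-Lipschitz constants of $\theta_k$ and $C_k$. Define

$$a_k=\bigl((i/n)^{k-1}\bigr)_{i=1}^n,\qquad K=(2n)^n,\qquad B=64KM_1,\qquad E_k=B^{k-2n-2}.$$

We regard functions of $v$ as functions of $y\in\mathbb R^n$ through the invertible change of variables

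$$v_k=B^{2(n+1-k)}\langle a_k,y\rangle,\tag{2.2}$$

and we introduce the norm

$$N(y)=\sum_kB^{-k}|\langle a_k,y\rangle|=\sum_kE_k|v_k| .$$

The main geometric fact is that projection onto a box in this norm is uniformly sharp and ignores all coordinates $v_j$ after the first mismatch.

**Lemma 3.** *Let $\Pi$ be an axis-parallel cube, and let $y$ minimize $N(\cdot-p)$ on $\Pi$. Then*

$$N(y'-p)-N(y-p)\ge\frac{N(y'-y)}{8K}\quad\text{for all }y'\in\Pi.\tag{2.3}$$

*If $\langle a_k,y-p\rangle\ne0$, then $y$ remains the minimizer when $p$ is replaced by any $p'$ such that $\langle a_j,p'-p\rangle=0$ for all $j\le k$.*

Let $\eta=B^{-n}/(64K^2)$. Choose a moderate $b\le1$ such that each $s_k$ changes by at most $1/16$ when $y$ changes by at most $b$ in $\|\cdot\|_\infty$. Put

$$g(y)=\sum_kE_k\bigl(|s_k|+C_k\bigr)+\frac\eta2\|y\|_2^2,\qquad \widehat g(x)=\min_{y\in x+bQ}g(y).\tag{2.4}$$

Denote the minimizer in (2.4) by $y(x)$, and set $z(x)=x-y(x)$. Let $x_*$ be the unique point at which all the $s_k$ vanish.

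**Lemma 4.** *The function $g$ is $\eta$-strongly convex, and $x_*\in\frac12Q$. On $2Q$ the maps $y$ and $z$ are Lipschitz in $\|\cdot\|_\infty$ with a moderate constant $\ell\ge1$. If $\|x-x_*\|_\infty\le b$, then $y(x)=x_*$. For rational $x\in2Q$, the point $y(x)$ is rational and is computable exactly in polynomial time.*

Thus we can compute the minimizer in (2.4) without computing the minimum. The derivative $\partial_j\widehat g$ vanishes on the slab $|z_j|<b$ and has the sign of $z_j$ outside its closure. It remains to smooth $\widehat g$ and make it strongly convex without losing control of the signs.

Set $t=b/(4\ell)$ and choose $h$ so that $h'=t/(4\ell)$. Let $\kappa$ be a probability density supported in $hQ$, obtained as a product of rescaled copies of a fixed smooth density. Define

$$\zeta(x)=x-\mathcal S_hy(x),\qquad f(x)=\sum_{j=1}^n\sum_{\omega=\pm1}(\widehat g*\kappa)(x+\omega te_j)+\frac\gamma2\|\zeta(x)\|_2^2.\tag{2.5}$$

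For $x\in Q$ these formulae involve $\widehat g$ and $y$ only on $2Q$.

**Lemma 5.** *There is a moderate $\gamma$ such that, on $Q$,*

$$\operatorname{sign}\nabla f=\operatorname{sign}\zeta,\qquad \nabla^2f\succeq\frac\gamma2I,$$

*and the Hessian of $f$ is bounded and Lipschitz with moderate constants.*

### 2.4. The converse reduction

Given an instance of SIGN and $\lambda\in[0,1/2]$, let $x(\lambda)$ minimize $f$ on $\lambda Q$. This path joins $0$ to $x_*$, and the signs suffice to follow it locally.

**Lemma 6.** *There are $r_0=(\varepsilon/n)^{O(1)}$ and a deterministic polynomial-time procedure with the following properties. Given rational $\lambda$, $c\in\mathbb R^n$ and $\delta\in(0,1/2]$, it either reports failure or returns a point within distance $\delta$ of $x(\lambda)$. It does not fail if $\|c-x(\lambda)\|_2\le r_0$.*

To obtain an instance of LINE we must also assign exactly one verifiable string to each sampled point of the path. In § 3.7 this is done by a deterministic variant of the shifted rounding of Saks and Zhou [15].

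## § 3. Proofs and used results

### 3.1. Proof of Lemma 1

Split $v$ into consecutive blocks $w_1,\dots,w_q\in\mathbb R^m$. Start from $i_q=0$ and $\sigma_q=1$, and for $r=q,\dots,1$ put

$$c_r=u_{i_r+2^{r-1}},\qquad \delta_r=\|w_r-c_r\|_\infty,\qquad \Theta_r=(2\sigma_r-1)_+\,c_r,$$

$$\sigma_{r-1}=\min\bigl\{1,\;2\sigma_r,\;8|\delta_r-\tfrac14|\bigr\},\qquad i_{r-1}=\begin{cases}i_r+2^{r-1},&\delta_r<1/4,\\ i_r,&\delta_r\ge1/4.\end{cases}$$

Let $\theta_1,\dots,\theta_n$ be the coordinates of $(\Theta_1,\dots,\Theta_q)$. The block $\Theta_r$ depends only on $w_{r+1},\dots,w_q$.

We claim that $\sigma_r$ is continuous and that $i_r$ is locally constant on the set $\{\sigma_r>0\}$. Assume this for $r$. On that set $c_r$ is locally constant, so $\sigma_{r-1}$ is continuous there. At other points continuity follows from $0\le\sigma_{r-1}\le2\sigma_r$. If $\sigma_{r-1}>0$, then $\sigma_r>0$ and $\delta_r\ne1/4$, so $i_{r-1}$ is locally constant. This proves the claim, and the continuity of $\Theta_r$ follows.

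At each point, $\sigma_r$ equals $1$ or $2^j(\pm8(v_l-c)\pm2)$, where $j<q$, $c\in\{0,1\}$ and $v_l$ lies in a later block. If a coordinate of $w_r$ has modulus at least $2$, then $\delta_r\ge1$ and the recursion does not depend on that coordinate. This proves part 1.

The triples $(i_r,u_{i_r},\sigma_r)$ are computable for every rational $v$. Indeed, round $w_r$ to a nearest Boolean vector and apply $\mathrm{Ver}$ with index $i_r+2^{r-1}$. If the vector is accepted, it is $c_r$. Otherwise $\delta_r\ge1/2$, so $i_{r-1}=i_r$ and $\sigma_{r-1}=\min\{1,2\sigma_r\}$.

Suppose that $\sigma_r=1$ and $\|w_j-\Theta_j\|_\infty\le1/8$ for all $j\le r$. If $r\ge1$, then $\delta_r\le1/8$, so $\sigma_{r-1}=1$ and $i_{r-1}=i_r+2^{r-1}$. By induction $i_0=i_r+2^r-1$, and hence

$$\mathrm{Succ}(u_{i_0},i_0)=u_{i_r+2^r}.\tag{3.1}$$

For $r=q$ this gives part 3.

For part 2, suppose that $\|w_j-\Theta_j\|_\infty\le1/8$ for $j<r$. If $\sigma_r\le1/2$, then $\Theta_r=0$. If the rounding of $w_r$ is accepted, then $c_r$ is known. In the remaining case $\sigma_{r-1}=1$ and $i_{r-1}=i_r$, and (3.1) with $r-1$ in place of $r$ yields $c_r$. ∎

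### 3.2. Proof of Lemma 2

The grid points in the integral lie within $\|\cdot\|_\infty$-distance $3n^2h$ of $x$. The integrand is constant on the cells of an arrangement of $O(n^3)$ planes in $[0,1]^3$, and these cells and their volumes are computable in polynomial time. A change of $x_j$ affects only the $j$th coordinate of the grid point. This proves parts 1 and 2.

For part 3, rescale so that $h=1$. Let $d_1,\dots,d_{n+3}$ be the rows of $D$ followed by the three unit vectors of $\mathbb R^3$. All minors of $D$ are nonzero integers, so any three of these vectors have determinant of modulus at least $1$. Put

$$W(\xi)=\int_{\mathbb R^3}\prod_{l=1}^{n+3}\mathbf 1_{[0,1)}\bigl(\xi_l+\langle d_l,\tau\rangle\bigr)\,d\tau .$$

This function is continuous, and $\mathcal S_1\varphi(x)=\sum_{c\in\mathbb Z^n}\varphi(c)W(x-c,0)$.

Take a mixed difference of $W$ in three distinct variables with steps $\delta_1,\delta_2,\delta_3$. Its modulus is at most the volume of the set where all three factors change, which is at most $8|\delta_1\delta_2\delta_3|$. So the weak derivatives $\partial_i\partial_j\partial_kW$ with distinct indices are bounded by $8$.

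Translation of $\tau$ gives $\sum_l\langle d_l,\tau_0\rangle\,\partial_lW=0$ for every $\tau_0$. For $i\ne j$, choose $\tau_0$ with $\langle d_i,\tau_0\rangle=1$ and $\langle d_j,\tau_0\rangle=0$. This expresses $\partial_iW$ through the $\partial_lW$ with $l\ne i,j$, with polynomially bounded coefficients. At most two such substitutions reduce any third derivative to derivatives with distinct indices. Hence $W$ has a Hessian with Lipschitz constant $\mathrm{poly}(n)$.

The function $W(\cdot,0)$ is supported in a cube of side $O(n^2)$. Therefore its lower derivatives are also polynomially bounded, and locally only $2^{\mathrm{poly}(n)}$ terms of the sum are nonzero. ∎

### 3.3. Proof of Lemma 3

Clearly $|\langle a_j,d\rangle|\le\|d\|_1$. If $d$ has at most $s$ nonzero coordinates, then also

$$\max_{j\le s}|\langle a_j,d\rangle|\ge\|d\|_1/K.\tag{3.2}$$

To see this, take the Lagrange polynomials $L_i$ for the nodes $i/n$ in the support of $d$. They have degree less than $s$, and the moduli of the coefficients of each sum to at most $(2n)^{n-1}$. The identity $d_i=\sum_ld_lL_i(l/n)$ now gives (3.2).

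The case $y=p$ is trivial. Otherwise let $k$ be the first index with $\langle a_k,y-p\rangle\ne0$, and let $\omega$ be the sign of this number. Put

$$\Lambda(d)=\sum_{j<k}B^{-j}|\langle a_j,d\rangle|+\omega B^{-k}\langle a_k,d\rangle .$$

For every $d$,

$$N(y+d-p)-N(y-p)\ge\Lambda(d)-2B^{-k-1}\|d\|_1.\tag{3.3}$$

For small $d$ the left-hand side is at most $\Lambda(d)+2B^{-k-1}\|d\|_1$. By the optimality of $y$, therefore, $\Lambda(d)\ge-2B^{-k-1}\|d\|_1$ for all feasible directions $d$. We strengthen this to

$$\Lambda(d)\ge B^{-k}\|d\|_1/K.\tag{3.4}$$

The hyperplanes $d_i=0$ and $\langle a_j,d\rangle=0$, $j<k$, divide the cone of feasible directions into pointed cones. Both sides of (3.4) are linear on each of them, so it suffices to consider an extreme ray $d$ with $\|d\|_1=1$.

If $d$ has $s$ nonzero coordinates, then it is orthogonal to at least $s-1$ of the vectors $a_1,\dots,a_{k-1}$. In particular, $s\le k$. By (3.2), $|\langle a_j,d\rangle|\ge1/K$ for some $j\le s$.

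- If $j<k$, then $\Lambda(d)\ge B^{1-k}/K-B^{-k}\ge B^{-k}/K$.
- If $j=k$, then $s=k$ and $d$ is orthogonal to all of $a_1,\dots,a_{k-1}$. Thus $|\Lambda(d)|\ge B^{-k}/K$. The negative sign is excluded because $\Lambda(d)\ge-2B^{-k-1}$ and $B>2K$.

This proves (3.4). For feasible $d$ the right-hand side of (3.3) is now at least $\Lambda(d)/2$, while

$$N(d)\le\Lambda(d)+3B^{-k}\|d\|_1\le4K\Lambda(d).$$

This gives (2.3). Inequality (3.3) holds with the same $\Lambda$ when $p$ is replaced by $p'$, which gives the last assertion. ∎

### 3.4. Proof of Lemma 4

On any straight line $\theta_k$ is piecewise affine. Where it passes from $A\in\mathcal A_k$ to $A'\in\mathcal A_k$, the slope of $|A-A'|$ increases by twice the modulus of the jump in the slope of $\theta_k$. Hence $C_k\pm\theta_k$ are convex. So is $|s_k|+C_k$, and $g$ is $\eta$-strongly convex.

At $x_*$ we have $v\in[0,1]^n$. By (2.2) and (3.2), $\|x_*\|_1\le KB^{-2}\le1/2$.

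Let $p(y)$ be the point whose coordinates (2.2) are $\theta_1(y),\dots,\theta_n(y)$. Then $N(y-p(y))=\sum_kE_k|s_k|$. Since $\sum_{k<l}E_k\le2E_l/B$, we have

$$\sum_kE_k\bigl(|\theta_k(y')-\theta_k(y)|+|C_k(y')-C_k(y)|\bigr)\le\frac{2M_1}BN(y'-y)=\frac{N(y'-y)}{32K}.\tag{3.5}$$

Let $P_x$ be the $N$-projection onto $x+bQ$. By (2.3) and the triangle inequality, it is $16K$-Lipschitz in $N$. By (3.5), $P_x\circ p$ is then a contraction with factor $1/2$. Let $y$ be its fixed point.

For $x\in2Q$ and $y'=y+d\in x+bQ$, inequalities (2.3), (3.5) and (3.2) give

$$\sum_kE_k(|s_k|+C_k)(y')-\sum_kE_k(|s_k|+C_k)(y)\ge\frac{N(d)}{16K}\ge4\eta\|d\|_1.\tag{3.6}$$

The quadratic term of $g$ decreases by at most $3\eta\|d\|_1$. Hence $y=y(x)$. In particular, $y(x)=x_*$ whenever $x_*\in x+bQ$.

From $P_x(p)=x+P_0(p-x)$ we obtain

$$N(y(x)-y(x'))\le(1+16K)N(x-x')+\tfrac12N(y(x)-y(x')).$$

The norms $N$ and $\|\cdot\|_\infty$ are equivalent with moderate constants, so this gives a moderate $\ell$.

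It remains to compute $y(x)$. Using Lemma 1, evaluate $s_1(x),s_2(x),\dots$ up to the first $k$ with $|s_k(x)|>1/16$, and take $k=n$ if there is none. On $x+bQ$ we have $|s_j|\le1/8$ for $j<k$. Therefore $\theta_1,\dots,\theta_k$ are computable at all rational points of this cube.

Define $p^k$ in the same way as $p$, but with $\theta_j$ replaced by $0$ for $j>k$. If $k<n$, then $s_k(y(x))\ne0$. By Lemma 3, $y(x)$ is therefore also the fixed point of the contraction $P_x\circ p^k$. Each application of this map is a linear program. Iterating it, with rounding inside the cube, gives any polynomial number of digits of $y(x)$ in polynomial time.

By (3.6), $y(x)$ is the unique minimizer on $x+bQ$ of the piecewise affine part of $g$. It is thus a vertex of the arrangement formed by the faces of the cube and the hyperplanes $A=A'$ and $v_j=A$, where $A,A'\in\mathcal A_j$. Their coefficients have polynomial length, and so does $y(x)$. Continued fractions recover it exactly from the approximation. ∎

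### 3.5. Proof of Lemma 5

The function $\widehat g$ is convex. Fix $j$, and minimize $g$ over the variables $y_i\in[x_i-b,x_i+b]$, $i\ne j$. The result is an $\eta$-strongly convex function of $y_j\in\mathbb R$, whose minimizer $\tau_j(x)$ does not depend on $x_j$. This yields three facts:

- $z_j(x)$ is the projection of $x_j-\tau_j(x)$ onto $[-b,b]$;
- while $|x_j-\tau_j|\le b$, neither $y$ nor $\widehat g$ depends on $x_j$;
- if $\omega(x_j-\tau_j)\ge b$ with $\omega=\pm1$, then $\omega\,\partial_j\widehat g\ge\eta(|x_j-\tau_j|-b)$ wherever the derivative exists.

Fix $x\in Q$ and denote the double sum in (2.5) by $f_0$. If $\|x'-x\|_\infty\le t+h$, then

$$|z_j(x')-\zeta_j(x)|\le\ell(t+h+h')<b.$$

So a nonzero value of $\partial_j\widehat g(x')$ has the sign of $\zeta_j(x)$. The same is then true of the $j$th derivative at $x$ of each term of $f_0$.

Call $j$ *free* if $|z_j|<b$ on $x+h'Q$, and let $J$ be the set of the other indices. If $j$ is free, then by Lemma 2 the map $Y=\mathcal S_hy$ does not depend on $x_j$ near $x$. Hence $\partial_jf=\partial_jf_0+\gamma\zeta_j$ at $x$, and this has the sign of $\zeta_j(x)$.

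Now let $j\in J$, so that $z_j=\omega b$ somewhere in $x+h'Q$. Then $\omega\zeta_j(x)>0$, and on the whole of $x+h'Q$ we have $\omega z_j\ge b-2\ell h'=b-t/2$. On the shifted cube $x+\omega te_j+h'Q$ it follows that

$$z_j=\omega b,\qquad \omega\,\partial_j\widehat g\ge\eta t/2 .$$

On this cube the increments of $y_j$ equal those of $x_j$. The strong convexity of $g$ therefore implies that $\widehat g-\eta x_j^2/2$ is convex there. Using the corresponding term of $f_0$ for each $j\in J$, we obtain

$$\omega\,\partial_jf_0(x)\ge\frac{\eta t}2,\qquad \langle\nabla^2f_0(x)w,w\rangle\ge\eta\sum_{j\in J}w_j^2 .\tag{3.7}$$

Near $x$ the map $Y$ depends only on the variables in $J$. By Lemma 2 there is a moderate $C$, independent of $x$, such that $|\partial_j\frac12\|\zeta\|_2^2|\le C$ and

$$\partial_w^2\,\tfrac12\|\zeta\|_2^2=\|w-\partial_wY\|_2^2-\langle\zeta,\partial_w^2Y\rangle\ge\tfrac12\|w\|_2^2-C\sum_{j\in J}w_j^2 .$$

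Take $\gamma=\eta t/(4C)$. Then (3.7) gives the required signs for $j\in J$, and also $\nabla^2f\succeq\gamma I/2$. The remaining bounds follow from Lemma 2 and the smoothness of $\kappa$. ∎

### 3.6. Proof of Lemma 6

In this proof $O(\cdot)$ hides fixed powers of $n/\varepsilon$. Replace $c$ by its projection onto $\lambda Q$. Assuming that $\|c-x(\lambda)\|_2\le r\le r_0$, we show how to halve $r$.

If $\partial_if(c-2re_i/\varepsilon)>0$, then $\partial_if(x(\lambda))>0$, and so $x_i(\lambda)=-\lambda$. If $\partial_if(c+2re_i/\varepsilon)<0$, then similarly $x_i(\lambda)=\lambda$. Fix all such coordinates. They determine a face $\Phi$ of $\lambda Q$ containing $x(\lambda)$. Let $I$ be the set of the remaining indices.

For $i\in I$, consider the $n$ lines parallel to $e_i$ through $c$ and through $c+re_j$, $j\ne i$. On each of them $\partial_if$ has a zero within distance $3r/\varepsilon$ of the base point. Locate these zeros to accuracy $r^2$ by bisection. Let $l_i$ be the affine function that has coefficient $1$ at $x_i$ and vanishes at the points found.

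Put $H=\nabla^2f(c)$, and let $L_i$ be the linearization of $\partial_if$ at $c$. Since the Hessian is Lipschitz, $L_i=O(r^2)$ at the points found. The affine function $l_i-L_i/H_{ii}$ does not depend on $x_i$, so it is $O(r^2)$ at $c$ and at every $c+re_j$. Consequently

$$\partial_jl_i=\frac{H_{ij}}{H_{ii}}+O(r),\qquad \xi_i:=l_i(x(\lambda))-\frac{\partial_if(x(\lambda))}{H_{ii}}=O(r^2).$$

Let $U=(\partial_jl_i)_{i,j\in I}$. Using the ellipsoid method, find a diagonal matrix $\Gamma$ with entries in $[\varepsilon/2,2]$ such that

$$\langle\Gamma Uw,w\rangle\ge\frac\varepsilon2\|w\|_2^2\quad\text{for all }w.$$

This is possible for small $r_0$, because all diagonal matrices within distance $(\varepsilon/n)^{O(1)}$ of $\operatorname{diag}(H_{ii})$ qualify.

Solve the variational inequality on $\Phi$ with the strongly monotone affine operator $\Gamma l$. The optimality conditions on a box involve only signs, so $x(\lambda)$ solves the same problem for the operator $\Gamma(l-\xi)$. By strong monotonicity, the two solutions differ by $O(r^2)$, which is at most $r/4$ for small $r_0$. Rounding inside $\lambda Q$ gives a point of polynomial length within $r/2$ of $x(\lambda)$.

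Put $\rho=\varepsilon\delta/n$. Start from $r=r_0$ and repeat this step until $r\le\varepsilon\rho$. Report failure if a step cannot be completed within its time bound. Return the final point $x\in\lambda Q$ only if, for every $i$,

$$\bigl(x_i+\rho\ge\lambda\ \text{ or }\ \partial_if(x+\rho e_i)\ge0\bigr)\quad\text{and}\quad\bigl(x_i-\rho\le-\lambda\ \text{ or }\ \partial_if(x-\rho e_i)\le0\bigr).$$

A point within $\varepsilon\rho$ of $x(\lambda)$ passes this test. Indeed, if $x_i+\rho<\lambda$, then $\partial_if(x(\lambda))\ge0$, and so $\partial_if(x+\rho e_i)\ge\partial_if(x)+\varepsilon\rho\ge0$. The second condition is symmetric.

Conversely, if $x$ passes the test, then the projected gradient step with step size $1$ changes each coordinate by at most $\rho$. This step is a contraction with factor $1-\varepsilon$ and fixed point $x(\lambda)$. Hence $\|x-x(\lambda)\|_2\le\sqrt n\,\rho/\varepsilon\le\delta$. ∎

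### 3.7. Proof of Theorem 1

*Reduction of LINE to SIGN.* Take $f$ from (2.5). By Lemmas 2 and 4, $\zeta(x)$ is computable exactly in polynomial time. By Lemma 5, so is $\operatorname{sign}\nabla f(x)$.

Since $y=x_*$ on $x_*+h'Q$, we have $\zeta(x_*)=0$, and so $x_*$ minimizes $f$. After division by a moderate constant, $f$ belongs to $\mathcal F_n(\varepsilon)$ for a moderate $\varepsilon\le b$. At any $\varepsilon$-solution all the $|s_k|$ are at most $1/16$, and Lemma 1 yields $u_T$.

*Reduction of SIGN to LINE.* Put $\beta=\min\{r_0,\varepsilon\}/(2n)$ and $\vartheta=1/(8n+8)$. For $c\in\mathbb Z^n$, run the procedure of Lemma 6 on $(\lambda,\beta c,\beta\vartheta)$. If it succeeds, let $R_\lambda(c)$ be its output divided by $\beta$. Every such value lies within $\vartheta$ of $\xi=x(\lambda)/\beta$.

Let $\mathbf 1=(1,\dots,1)$. Call a pair $(c,j)$ with $0\le j\le n$ *good* if $R_\lambda(c)$ is defined and

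$$R_\lambda(c)+\frac j{n+1}\mathbf 1-c\in[3\vartheta,1-3\vartheta]^n.$$

A good pair exists. For each $i$, at most one $j$ brings $\xi_i+j/(n+1)$ closer than $4\vartheta$ to an integer. Choose a $j$ that does this for no $i$, and take $c=\lfloor\xi+j\mathbf 1/(n+1)\rfloor$. Then $\|c-\xi\|_\infty\le1$, so the procedure succeeds and the pair is good.

Every good pair satisfies $c=\lfloor\xi'+j\mathbf 1/(n+1)\rfloor$ for every $\xi'$ within $\vartheta$ of $\xi$. Thus, from any successful run of the procedure, we can list all good pairs by testing $n+1$ candidates. Let $c(\lambda)$ be the vector in the good pair with the least $j$. It does not depend on the run from which we started.

We have $\|\nabla f\|_2\le2\sqrt n$ on $Q$. For $\lambda<\lambda'$, projecting $x(\lambda')$ onto $\lambda Q$ shows that $f(x(\lambda))-f(x(\lambda'))\le2n(\lambda'-\lambda)$. By strong convexity,

$$\|x(\lambda)-x(\lambda')\|_2^2\le4n(\lambda'-\lambda)/\varepsilon .$$

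Choose $T=2^q\ge8n/(\varepsilon r_0^2)$ and set $\lambda_i=i/(2T)$. Consecutive points $x(\lambda_i)$ are then within $r_0/2$ of each other. Let $u_i$ be a fixed-length binary encoding of $c(\lambda_i)$. The instance of LINE is as follows.

- The string $u_0$ is computed from the run $R_0(0)$.
- The circuit $\mathrm{Succ}(c,i)$ computes $c(\lambda_{i+1})$ from the run $R_{\lambda_{i+1}}(c)$. This run succeeds for $c=c(\lambda_i)$.
- The circuit $\mathrm{Ver}(c,i)$ rejects if $R_{\lambda_i}(c)$ fails. Otherwise it computes $c(\lambda_i)$ and compares it with $c$.

The promise of LINE holds, and $\beta c(\lambda_T)$ is an $\varepsilon$-solution. ∎

### 3.8. Proof of Theorem 2

Here the size of the instance includes $\log(1/\alpha)$, and $B$ is a sufficiently large moderate integer. Choose a moderate $h$ with $(M+1)h'\le1/32$, and put $\bar\theta_k=\mathcal S_h\theta_k$ and $\bar s_k=v_k-\bar\theta_k$. If $|\bar s_j(v)|\le1/16$, then $|s_j|\le1/8$ on $v+h'Q$. Hence $\bar s_k(v)$ is computable whenever $|\bar s_j(v)|\le1/16$ for all $j<k$.

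Set

$$v_k=B^{2(n+1-k)}x_k,\qquad E_k=B^{k-2n-2},\qquad \psi(s)=\sqrt{1+s^2},\qquad f=\sum_kE_k\psi(\bar s_k).$$

For a direction $w$ in the variables $v$,

$$\partial_w^2f=\sum_kE_k\psi''(\bar s_k)(w_k-\partial_w\bar\theta_k)^2-\sum_kE_k\psi'(\bar s_k)\,\partial_w^2\bar\theta_k.\tag{3.8}$$

Let $I=\{l:|v_l|\le3\}$ and $W^2=\max_{l\in I}E_lw_l^2$, with $W=0$ if $I$ is empty. Near $v$, the function $\bar\theta_k$ depends only on the $v_l$ with $l\in I$ and $l>k$. Hence, for a moderate $M_2$ independent of $B$,

$$E_k(\partial_w\bar\theta_k)^2+E_k|\partial_w^2\bar\theta_k|\le M_2W^2/B.$$

At an index $l$ attaining $W^2$ we have $|\bar s_l|\le4$ and $\psi''(\bar s_l)\ge1/71$. For large $B$, the first sum in (3.8) is therefore at least $W^2/100$, and the second has modulus at most $W^2/200$. Thus $\partial_w^2f$ is at least half of the first sum.

The Jacobian of $\bar s$ is unit triangular with bounded entries, and $\psi''(\bar s_k)$ is moderate on $Q$. So $f$ is strongly convex on $Q$ with a moderate constant. After normalization it belongs to $\mathcal F_n(\varepsilon)$ for a moderate $\varepsilon$. Its minimizer is the zero of $\bar s$, and for small enough $\varepsilon$ Lemma 1 yields $u_T$ from any $\varepsilon$-solution.

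Let $G_k=B^{-k}\psi'(\bar s_k)$. Before normalization,

$$\frac{\partial f}{\partial x_k}=G_k-\sum_{j<k}B^{-2(k-j)}\frac{\partial\bar\theta_j}{\partial v_k}\,G_j .$$

So $\|\nabla f-G\|_2\le\alpha\|G\|_2/8$ for large $B$.

The program finds the first $k$ with $|\bar s_k|>1/16$, taking $k=n$ if there is none. It returns $G_1,\dots,G_k$ to relative accuracy $\alpha/8$, followed by zeros, with the same normalization as $f$. If $k<n$, then $|G_k|\ge B^{-k}/17$, while the omitted part has norm at most $2B^{-k-1}$. For large $B$ the total error is at most $3\alpha\|G\|_2/8\le\alpha\|\nabla f\|_2$. ∎

### 3.9. Proof of Theorem 3

We use the variables (2.2) with $x$ in place of $y$ and with a sufficiently large moderate integer $B$. Define successively

$$t_k=\max_{j<k}|\lambda_j|,\qquad \chi_k=\min\{1,(2-2^{k+4}t_k)_+\},\qquad \lambda_k=v_k-\min\{\chi_k,\theta_k\},$$

where $t_1=0$. Put $G(x)=\sum_kB^{-k}\lambda_ka_k$.

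If $\chi_k>0$, then $t_k<2^{-k-3}$. For every $j<k$ we then have $\chi_j=1$, $\lambda_j=s_j$ and $|s_j|\le1/8$. Thus $\theta_k$ is needed only where it is computable. The map $G$ is piecewise linear with a moderate Lipschitz constant, and its only zero is $x_*$.

Let $\Delta$ denote the increment between two given points. Then

$$|\Delta\lambda_k-\Delta v_k|\le M\max_{l>k}|\Delta v_l|+2^{n+4}\max_{j<k}|\Delta\lambda_j| .$$

Hence $L\Delta\lambda=U\Delta v$ for some unit lower triangular $L$ and unit upper triangular $U$, whose entries are bounded by $M+2^{n+4}$. The leading principal minors of $J=L^{-1}U$ equal $1$. All its minors have a moderate bound independent of $B$.

Let $A$ be the matrix with rows $a_k$. Then $\Delta G=Z\Delta x$, where

$$Z=A^\top\operatorname{diag}(B^{-k})\,J\operatorname{diag}(B^{2(n+1-k)})\,A .$$

This graded scaling is in the spirit of Fisher and Fuller [16]. Expand a principal minor of $Z$ of order $s$ by the Cauchy–Binet formula. The term containing the leading minor of $J$ is a power of $B$ times the square of a Vandermonde determinant, and this square is at least $n^{-n^2}$. All other terms contain smaller powers of $B$.

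For large $B$, all principal minors of $Z$ are therefore positive with a moderate lower bound. So there is a moderate $\varkappa$, independent of the two points, such that every matrix within $\varkappa$ of $Z$ entrywise is a P-matrix.

Let $c<1$ be moderate with $c(1+\|Z\|_\infty)\le\varkappa$. Suppose that $\|d\|_\infty=1$ and $d_i(Zd)_i\le c^2$ for all $i$. Obtain $d'$ from $d$ by replacing the entries of modulus at most $c$ by zeros. Then $\operatorname{sign}(d_i')(Zd')_i\le\varkappa$ for all $i$.

Choose $j$ with $|d_j|=1$. By changing the entries of the $j$th column of $Z$ by at most $\varkappa$, we get a P-matrix $Z'$ with $d_i'(Z'd')_i\le0$ for all $i$. This contradicts Theorem C below. Hence $\max_id_i(Zd)_i\ge c^2\|d\|_\infty^2$ for all $d$, which gives (2.1) after normalization. For a small enough moderate $\varepsilon$, Lemma 1 recovers $u_T$ from any point within $\varepsilon$ of $x_*$. ∎

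### 3.10. Known results used above

The class PromiseUEOPL is defined by the following problem. Circuits recognize a set of vertices and compute their successors, predecessors and nonnegative integer potentials. It is promised that the vertices form a single path, which starts at a given vertex of potential $0$ and along which the potential strictly increases. The task is to find the end of the path.

This problem reduces to LINE. Let $T$ exceed all potentials, and let $u_i$ be the last vertex of potential at most $i$. Both circuits are obtained by inspecting a vertex and its successor.

**Theorem A** (see [8] and [11]). *LINE belongs to PromiseUEOPL. So do the unique sink problem, the P-matrix linear complementarity problem, and the problems of solving parity, mean-payoff and simple stochastic games.*

**Theorem B** (see [10]). *If subexponentially secure indistinguishability obfuscation and injective one-way functions exist, then no probabilistic polynomial-time algorithm solves LINE.*

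**Theorem C** (see [17]). *All principal minors of a real square matrix $Z$ are positive, that is, $Z$ is a P-matrix, if and only if $\max_id_i(Zd)_i>0$ for every $d\ne0$.*

We also used polynomial-time algorithms for linear programming, for recovering a rational number of bounded length from an approximation, and for finding a point of a bounded convex set that has a separation oracle and contains a ball of known radius [18]. Monotone affine variational inequalities on a box reduce to convex quadratic programming, which is also polynomial [19].

## § 4. Conclusions

The problem solved by the multidimensional dichotomy is universal for PromiseUEOPL. Every problem in this class can be written as the minimization of a smooth strongly convex function with efficiently computable gradient signs. A method for this problem that is polynomial in the dimension and in the number of correct digits exists if and only if the whole class is solvable in polynomial time.

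Three limitations should be noted. First, membership in PromiseUEOPL was proved for functions with Lipschitz Hessian; for functions with only a Lipschitz gradient, as in [1], we obtain hardness alone. Second, Theorems 2 and 3 also assert only hardness. Third, the map in Theorem 3 may have exponentially many linear pieces, so it does not settle whether the P-matrix linear complementarity problem is complete.
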